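# Huge and Mild Differences in Transfer Learning for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Which differences between a source and an $s$-sparse target obstruct transfer: a few huge ones, or many mild ones? Under Gaussian design, this paper determines the minimax error for every profile of sorted differences, up to constant factors in the error and in the source sample size, whenever the rate is below a constant multiple of the noise variance. The $s$ largest differences are paid for with target data. The remainder acts as extra source noise if the source covariance is known. It acts as bias if the covariance is unknown and the dimension is high. In each setting, one estimator attains the rate without knowing the profile. This gives the rates over $l_q$ balls for all $0<q\le\infty$, and the two settings separate only for $q>2$.

**Keywords** Transfer Learning; Minimax Optimality; Dense Dissimilarity; Fisher Information

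## 1 Introduction

Transfer learning improves a small target study with a large related source. In sparse regression, relatedness is usually measured by one norm of the contrast $\delta=\beta^{(0)}-\beta^{(1)}$. For $\|\delta\|_1\le h$ and unit noise, Li et al. (2022) established the minimax rate
$$\frac{s\log p}{n_0+n_1}+\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2 .\tag{1}$$

However, one norm does not describe how the dissimilarity is distributed. Qu (n.d., Section 3.3) argues that Guided Trans-Lasso remains "doubly robust" when a large $h$ comes from a few huge differences, and loses this property when $h$ accumulates from many mild ones. This raises a question about the problem itself. Are mild differences harmful to every estimator, and what does an arbitrary mixture of huge and mild differences cost?

Two lines of earlier work are relevant. The first studies transfer under sparse or $l_1$-type contrasts (Bastani, 2021; Tian & Feng, 2023; He et al., 2024; Lim & Kolar, 2026), including $l_q$ balls with $q\le1$ (Li et al., 2022), or under $l_2$ contrasts without target sparsity (Chakraborty & Maity, 2026). The second concerns a single regression. Chernozhukov et al. (2017) estimate the sum of a sparse and a dense signal, whereas only the sparse part is wanted here. Verzelen (2012) found the exponential growth of risk beyond sparsity $n/\log p$. For linear functionals, the role of the design covariance was studied by Cai & Guo (2017), Javanmard & Montanari (2018) and Bradic et al. (2022), and for general loading profiles by Xie & Huang (2026). To my knowledge, neither line gives the transfer rate for a general contrast profile, or even for $l_q$ balls with $q>2$.

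This paper makes three contributions. First, it gives an explicit rate for every profile when the source covariance is known, with an estimator that adapts to the profile. Second, it proves the matching lower bound, by constructing under any prescribed profile a random contrast that hides the target as effectively as Gaussian noise. Third, it gives the rate for every profile when the covariance is unknown and $p\ge n_1^3$. Many mild differences can be free in the first setting and make the source useless in the second.

Section 2 presents the model and algorithm. Section 3 gives the bounds and their consequences, and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1. Model

For the target ($k=0$) and the source ($k=1$), we observe
$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n_k\times p},$$
where $\|\beta^{(0)}\|_0\le s$ and $1\le s\le p$. The following conditions hold throughout.

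*(A1)* The rows of $X^{(k)}$ are i.i.d. $N(0,\Sigma^{(k)})$, and $\epsilon^{(k)}\sim N(0,\sigma^2\mathbf I)$ with $\sigma>0$. All designs and noises are independent.

*(A2)* The eigenvalues of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge2$, and $p$ exceeds a large absolute constant.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$. Write $\|\cdot\|$ for the Euclidean or operator norm. Let $v_{(j)}$ be the $j$-th largest absolute entry of $v$ (zero for $j>p$), and let $\|v\|_{[k]}^2=\sum_{j\le k}v_{(j)}^2$.

Put $\ell_j=\log(ep/j)$ and $L_k=k\ell_k$, with $L_0=0$ and $L_k=p$ for $k>p$. Then $L$ is nondecreasing and subadditive, and $L_k\le\sum_{j\le k}\ell_j\le2L_k$ for $k\le p$. The target-only rate and the ideal source rate are
$$R_0=\sigma^2L_s/n_0,\qquad R_1=\sigma^2L_s/n_1 .$$

The *profile* of $\delta$ is $d_j=\delta_{(j)}$, and its tail energy is $T_k=\sum_{j>k}d_j^2$. Any $\delta^*\in\mathbb R^p$ defines a parameter space
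$$\Theta(s,\delta^*)=\{(\beta^{(0)},\delta):\ \|\beta^{(0)}\|_0\le s,\ \ \delta_{(j)}\le\delta^*_{(j)}\text{ for all }j\}.$$

**Definition 1** *(costs of a profile)* With $\lambda^2=\ell_1/n_1$ and $m>0$, define the head cost, the effective noise and the hidden bias by
$$H=\sum_{j\le s}\Big(d_j^2\wedge\frac{\sigma^2\ell_j}{n_0}\Big),\qquad \tau_m^2=\min_{0\le k\le m\wedge p}e^{L_k/m}(\sigma^2+T_k),$$
$$B=\max\Big\{\sum_j\gamma_j(d_j\wedge\sigma\lambda):\ \|\gamma\|\le1,\ \|\gamma\|_\infty\le\lambda\Big\}.$$
The rates for known and unknown source covariance are, respectively,
$$\Psi_m(\delta)=H+\Big(R_0\wedge\frac{\tau_m^2L_s}{n_1}\Big),\qquad \Phi(\delta)=H+\big(R_0\wedge(R_1+B^2)\big).$$

Both rates are nondecreasing in the profile. The minimum in $\tau_m^2$ expresses a trade-off: fitting $k$ differences removes their energy from the source noise, but inflates what remains by $e^{L_k/m}$.

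### 2.2. Profile-Adaptive Transfer

For a sample $(X,y)$ of size $n$, let $\|z\|_n=\|z\|/\sqrt n$ and $\|u\|_*=\sum_j\sqrt{\ell_j/n}\,u_{(j)}$. For a large constant $K$, define
$$\mathrm{SL}(X,y)\in\arg\min_u\big\{\|y-Xu\|_n+K\|u\|_*\big\},$$
$$\mathrm{SS}(X,y)\in\arg\min_{\|u\|_0\le n/4}\|y-Xu\|_n^2\exp(4L_{\|u\|_0}/n).$$
The first is square-root Slope (see Derumigny, 2018). The second is a subset selector of the type used by Verzelen (2012).

> **Algorithm 1: Profile-Adaptive Transfer**
>
> **Input:** Target data; two disjoint halves of the source, each of size $n=\lfloor n_1/2\rfloor$; the sparsity bound $s$; a matrix $\Omega$ from Section 2.4.
>
> **Output:** $\hat\beta^{(0)}$.
>
> 1. Compute $\check\beta$ by SS or SL on the first half.
> 2. On the second half $(X,y)$, compute the guide $\tilde\beta=\check\beta+\Omega X^\top(y-X\check\beta)/n$. Let $\bar\beta$ keep its $s$ largest entries in absolute value and set the others to zero.
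> 3. Let $\hat\beta^{(0)}=\bar\beta+\mathrm{SL}(X^{(0)},\,y^{(0)}-X^{(0)}\bar\beta)$.

Step 2 uses split-sample de-biasing, as in Cai & Guo (2017). Step 3 follows the correction strategy of Bastani (2021) and Li et al. (2022). Because of the truncation, the target only has to correct a $2s$-sparse vector, however dense $\delta$ is.

### 2.3. Initial Estimators

Consider one sample $y=Xb+\epsilon$ of size $n$ satisfying *(A1)–(A2)*, with covariance $\Sigma$ and arbitrary $b$. Let $\nu(u)^2=\sigma^2+(b-u)^\top\Sigma(b-u)$.

**Lemma 1** Let $u$ be fixed and $k$-sparse with $L_k\le cn$, and let $\rho^2=\|b-u\|^2+\sigma^2L_k/n$. With probability at least $1-1/p-Ce^{-cn}$, the estimator $\hat b=\mathrm{SL}(X,y)$ satisfies
$$\|\hat b-u\|\le C\rho,\qquad\|\hat b-u\|_*\le C\rho^2/\sigma .$$

**Lemma 2** Let $n\ge4$, and let $u$ be fixed and $k$-sparse with $k\le n/4$. With probability at least $1-Ce^{-cn}$, the estimator $\hat b=\mathrm{SS}(X,y)$ satisfies $\nu(\hat b)^2\le Ce^{4L_k/n}\nu(u)^2$.

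### 2.4. Implementation

If $\Sigma^{(1)}$ is known, take $\Omega=(\Sigma^{(1)})^{-1}$. Using SL in Step 1 then gives a polynomial-time algorithm.

If $\Sigma^{(1)}$ is unknown, use SL in Step 1 and let $\hat\Sigma=X^\top X/n$ on the second half. For a large constant $K'$, choose $\Omega$ as a function of $X$ so that every $s$-sparse unit vector $v$ satisfies
$$\|X\Omega^\top v\|_n\le K',\qquad\|(\hat\Sigma\Omega^\top-\mathbf I)v\|_{[j]}\le K'\sqrt{L_j/n}\quad(s\le j\le p).\tag{2}$$
Take $\Omega=0$ if (2) is infeasible. This is a block version of the program of Javanmard & Montanari (2014), and it is not claimed to be computationally efficient.

No version uses $\sigma$, $\Sigma^{(0)}$ or any information on $\delta$.

## 3 Non-Asymptotic Analysis

### 3.1. Rate of Convergence

The guide need not estimate the source well in $l_2$. Only its $s$ largest errors matter.

**Lemma 3** Condition on the source, and suppose $\|\tilde\beta-\beta^{(1)}\|_{[s]}^2\le E$ for some $E\in[0,\infty]$. If $H+(R_0\wedge E)\le c\sigma^2$, then with probability at least $1-1/p-Ce^{-cn_0}$,
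$$\|\hat\beta^{(0)}-\beta^{(0)}\|^2\lesssim H+(R_0\wedge E).$$

**Theorem 1** *(convergence rate)* Let $n_1\ge n_0$, and define $\mathcal R$ as follows.

1. For known $\Sigma^{(1)}$ with SS in Step 1, $\mathcal R=\Psi_{n_1/24}(\delta)$.
2. For known $\Sigma^{(1)}$ with SL in Step 1, $\mathcal R=H+\big(R_0\wedge(\sigma^2+T_k)L_s/n_1\big)$, for any $k$ with $L_k\le cn_1$.
3. For unknown $\Sigma^{(1)}$, $\mathcal R=\Phi(\delta)$.

If $\mathcal R\le c\sigma^2$, then
$$\mathbb P\big(\|\hat\beta^{(0)}-\beta^{(0)}\|^2\le C\mathcal R\big)\ge1-C/p-Ce^{-cn_0}.$$

Since $\mathcal R\le3R_0$, no source causes negative transfer in rate when $L_s\le cn_0$. The theorem also allows $n_0<s$. Tail energy enters as coordinate-wise noise, as it does in sketching (Charikar et al., 2004).

### 3.2. Minimax Optimality

For a random vector with density $f$, let $\mathcal J=\int\|\nabla f\|^2/f$ be its Fisher information. For $N(0,\tau^2\mathbf I_n)$ this equals $n/\tau^2$. The main step is to show that every profile can imitate noise of variance $\tau_m^2$. Below, $C_*$ is an absolute constant.

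**Lemma 4** *(dissimilarity as noise)* Let $\Sigma^{(1)}=\mathbf I$ and $\delta^*\in\mathbb R^p$. There is a random $\delta$, independent of the designs and noises, that satisfies $\delta_{(j)}\le\delta^*_{(j)}$ for all $j$ and is supported on a fixed set of at most $3p/4$ coordinates. There is also an event $\mathcal E$, determined by those columns of $X^{(1)}$, such that $\mathbb P(\mathcal E)\ge3/4$ and
$$\mathbb E\big[\mathcal J(\epsilon^{(1)}-X^{(1)}\delta\mid X^{(1)})\,\big|\,\mathcal E\big]\le\frac{Cn_1}{\tau^2_{C_*n_1}(\delta^*)}.$$

**Theorem 2** *(lower bound, known covariance)* Let $\Sigma^{(0)}=\Sigma^{(1)}=\mathbf I$. For all $n_0,n_1\ge1$ and every $\delta^*$,
$$\inf_{\hat\beta}\sup_{\Theta(s,\delta^*)}\mathbb P\big(\|\hat\beta-\beta^{(0)}\|^2\ge c\,\Psi_{C_*n_1}(\delta^*)\big)\ge\frac14 .$$

**Theorem 3** *(lower bound, unknown covariance)* Let $\Sigma^{(0)}=\mathbf I$ and $p\ge n_1^3$. For every $\delta^*$, with $\Sigma^{(1)}$ ranging over *(A2)*,
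$$\inf_{\hat\beta}\sup_{\Theta(s,\delta^*),\,\Sigma^{(1)}}\mathbb P\big(\|\hat\beta-\beta^{(0)}\|^2\ge c\,(\Phi(\delta^*)\wedge\sigma^2)\big)\ge\frac14 .$$

Let $\mathcal D$ be any class of contrasts closed under permuting coordinates and under changes that do not increase their absolute values. Its parameter space is a union of spaces $\Theta(s,\delta^*)$. Within the scope of these theorems, its minimax rate is therefore $\sup_{\mathcal D}\Psi$ or $\sup_{\mathcal D}\Phi$.

For $\Psi$, the two bounds use different constants in $m$. The precise conclusion is that Algorithm 1 with $n_1$ source observations matches, up to a constant factor, every estimator tailored to $\mathcal D$ that has $\lfloor n_1/(24C_*)\rfloor$ of them. This distinction disappears in the examples below.

### 3.3. Achievability of Double Robustness

**Corollary 1** Let $n_0\le n_1\le p^{1/3}$ and $L_s\le cn_0$, and put $H_q=\sup_{\|\delta\|_q\le h}H$. Up to constants, the minimax rate is the smaller of $R_0$ and the entry below. The rates for known covariance are attained in polynomial time.

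| Contrast class | $\Sigma^{(1)}$ known | $\Sigma^{(1)}$ unknown |
|---|---|---|
| $\lVert\delta\rVert_q\le h$, $0<q\le2$ | $R_1+H_q$ | $R_1+H_q$ |
| $\lVert\delta\rVert_q\le h$, $2<q\le\infty$ | $R_1+h^2s^{1-2/q}+h^2p^{1-2/q}L_s/n_1$ | $R_1+h^2p^{1-2/q}$ |
| $r\le s$ arbitrary entries, the rest at most $\eta$ in size | $R_1+\sigma^2L_r/n_0+p\eta^2L_s/n_1$ | $R_1+\sigma^2L_r/n_0+p\eta^2$ |

For $q=1$, the first row recovers (1). The last row answers the opening question. Huge differences cost $\sigma^2L_r/n_0$, whatever their size. Mild differences cost their total energy if the covariance is unknown, and only the fraction $L_s/n_1$ of it if the covariance is known.

For example, take $r=0$ and $\eta=\sigma/\sqrt p$. Then $\|\delta\|_1$ can equal $\sigma\sqrt p$, and (1) promises no gain from transfer. With known covariance the rate is $R_1$, as if the source and target were identical. With unknown covariance the rate is $R_0$, as if there were no source.

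## 4 Conclusion

The cost of dissimilarity is an explicit function of its sorted profile. The loss of robustness under many mild differences, noted by Qu for one algorithm, is unavoidable in high dimension without the source covariance. When that covariance is known, the loss disappears for mild differences of total energy up to order $\sigma^2$.

The analysis assumes Gaussian data, one source and a known sparsity bound. It leaves open the rate for unknown covariance when $p<n_1^3$, and whether $\Psi$ and $\Phi$ are attainable in polynomial time for all profiles.

## REFERENCE

[1] Bastani, H. (2021). Predicting with Proxies: Transfer Learning in High Dimension. *Management Science*, 67(5).

[2] Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018). Slope Meets Lasso: Improved Oracle Bounds and Optimality. *The Annals of Statistics*, 46(6B).

[3] Bradic, J., J. Fan, and Y. Zhu (2022). Testability of High-Dimensional Linear Models with Nonsparse Structures. *The Annals of Statistics*, 50(2).

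[4] Cai, T. T., and Z. Guo (2017). Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity. *The Annals of Statistics*, 45(2).

[5] Chakraborty, A., and S. Maity (2026). The Statistical Cost of Adaptation in Multi-Source Transfer Learning. arXiv:2605.09471.

[6] Charikar, M., K. Chen, and M. Farach-Colton (2004). Finding Frequent Items in Data Streams. *Theoretical Computer Science*, 312(1).

[7] Chernozhukov, V., C. Hansen, and Y. Liao (2017). A Lava Attack on the Recovery of Sums of Dense and Sparse Signals. *The Annals of Statistics*, 45(1).

[8] Cordero-Erausquin, D. (2002). Some Applications of Mass Transport to Gaussian-Type Inequalities. *Archive for Rational Mechanics and Analysis*, 161.

[9] Dembo, A., T. M. Cover, and J. A. Thomas (1991). Information Theoretic Inequalities. *IEEE Transactions on Information Theory*, 37(6).

[10] Derumigny, A. (2018). Improved Bounds for Square-Root Lasso and Square-Root Slope. *Electronic Journal of Statistics*, 12(1).

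[11] Halko, N., P. G. Martinsson, and J. A. Tropp (2011). Finding Structure with Randomness. *SIAM Review*, 53(2).

[12] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-dimensional Regression. arXiv:2403.13565.

[13] Javanmard, A., and A. Montanari (2014). Confidence Intervals and Hypothesis Testing for High-Dimensional Regression. *Journal of Machine Learning Research*, 15.

[14] Javanmard, A., and A. Montanari (2018). Debiasing the Lasso: Optimal Sample Size for Gaussian Designs. *The Annals of Statistics*, 46(6A).

[15] Joseph, A., and A. R. Barron (2012). Least Squares Superposition Codes of Moderate Dictionary Size Are Reliable at Rates up to Capacity. *IEEE Transactions on Information Theory*, 58(5).

[16] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84(1).

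[17] Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets. *Geometric Aspects of Functional Analysis*, Springer.

[18] Lim, S., and M. Kolar (2026). Joint-Sparse Transfer Learning for High-Dimensional Multi-Output Regression. arXiv:2609.30879.

[19] Qu, X. (n.d.). Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

[20] Reeves, G., J. Xu, and I. Zadik (2019). The All-or-Nothing Phenomenon in Sparse Linear Regression. *Conference on Learning Theory*.

[21] Tian, Y., and Y. Feng (2023). Transfer Learning Under High-Dimensional Generalized Linear Models. *Journal of the American Statistical Association*, 118(544).

[22] Verzelen, N. (2012). Minimax Risks for Sparse Regressions: Ultra-High Dimensional Phenomenons. *Electronic Journal of Statistics*, 6.

[23] Xie, J., and D. Huang (2026). Linear Functional Testing with General Loadings in Sparse Regression: Separation Rates and Computational Barriers. arXiv:2605.21360.

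## APPENDIX

## A Technical Proofs

### A.1. Standard Facts

**(F1)** Fix $u$, and let $w=b-u$, $z=y-Xu$ and $\nu=\nu(u)$. Regressing each row of $X$ on $z_i$ gives
$$X^\top z/n=\chi\,\Sigma w+\xi,\qquad\chi=\|z\|_n^2/\nu^2\sim\chi_n^2/n .$$
Given $z$, the vector $\xi$ is centered Gaussian with covariance at most $(\kappa\chi\nu^2/n)\mathbf I$.

**(F2)** If $g\in\mathbb R^p$ is centered Gaussian with covariance at most $\mathbf I$, then with probability at least $1-e^{-t^2/2}/p$,
$$\|g\|_{[j]}\le4\sqrt{L_j}+t\quad\text{for all }j.$$
Indeed, each subvector of size $j$ has norm above $\sqrt j+\sqrt{6L_j}+t$ with probability at most $e^{-3L_j-t^2/2}$, and there are at most $e^{L_j}$ of them. On this event, $g_{(j)}\le(4+t)\sqrt{\ell_j}$.

**(F3)** (Liaw et al., 2017) For a standard Gaussian $n\times p$ matrix $G$, a standard Gaussian vector $g$ and a bounded set $\mathcal T$, with probability at least $1-2e^{-t^2}$,
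$$\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt n\|x\|\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|+t\sup_{x\in\mathcal T}\|x\|\Big).$$

**(F4)** (from Halko et al., 2011, Proposition A.3) A standard Gaussian matrix $G$ with $n\ge4$ rows and at most $n/2$ columns satisfies $\mathbb P(s_{\min}(G)\le x\sqrt n)\le(2ex)^{n/2}$.

**(F5)** (Dembo et al., 1991) Adding an independent vector does not increase $\mathcal J$. By de Bruijn's identity, the differential entropy $\mathsf h$ therefore satisfies $\mathsf h(Z+\sqrt u\,g)-\mathsf h(Z)\le u\mathcal J(Z)/2$ for an independent standard Gaussian $g$.

**(F6)** (Cordero-Erausquin, 2002) If $\mu'$ has density $e^{-\|x\|^2/2}$ times a log-concave function, then $W_2^2(\mu,\mu')\le2\,\mathrm{KL}(\mu\|\mu')$ for every $\mu$.

### A.2. Upper Bounds

**Proof of Lemma 1.** Let $\Delta=\hat b-u$ and $\Lambda^2=2L_k/n$. By (F1) and (F2), with the stated probability, $\nu/2\le\|z\|_n\le2\nu$ and
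$$\langle z,X\Delta\rangle/n\le C_1(\|w\|\|\Delta\|+\nu\|\Delta\|_*).\tag{3}$$
By (F2), the set $\Sigma^{1/2}\{x:\|x\|=1,\|x\|_*\le c_1\}$ has Gaussian width at most $Cc_1\sqrt n$. For small $c_1$, (F3) then gives $\|Xx\|_n\asymp\|x\|$ whenever $\|x\|_*\le c_1\|x\|$, except with probability $2e^{-cn}$.

Optimality of $\hat b$ and Lemma A.1 of Bellec et al. (2018) give, respectively,
$$\|z-X\Delta\|_n-\|z\|_n\le K(\|u\|_*-\|\hat b\|_*)\le K(2\Lambda\|\Delta\|-\|\Delta\|_*).\tag{4}$$
By convexity, the left side is at least $-\langle z,X\Delta\rangle/(n\|z\|_n)$. For $K\ge4C_1$, (3) thus yields
$$\|\Delta\|_*\le\Big(4\Lambda+\frac{4C_1\|w\|}{K\nu}\Big)\|\Delta\|.\tag{5}$$
Since $\|w\|\le\sqrt\kappa\,\nu$, the bracket is at most $c_1$ for large $K$ and small $c$. Hence $\|X\Delta\|_n\asymp\|\Delta\|$.

Multiply (4) by $\|z-X\Delta\|_n+\|z\|_n$ and use (3). The coefficient of $\|\Delta\|_*$ is nonpositive, so
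$$\|X\Delta\|_n^2\le2C_1\|w\|\|\Delta\|+2K\Lambda\|\Delta\|(4\nu+\|X\Delta\|_n).$$
For small $c$, this gives $\|\Delta\|\lesssim\|w\|+\nu\Lambda\lesssim\rho$. The second claim follows from (5) and $\nu\ge\sigma$. □

**Proof of Lemma 2.** Fix a support $S$ of size $j\le n/4$. Orthonormalizing the $j+1$ Gaussian variables $(y_i,x_{i,S})$ produces a standard Gaussian $n\times(j+1)$ matrix $G_S$ such that $\|y-Xv\|\ge s_{\min}(G_S)\nu(v)$ for all $v$ supported on $S$.

Apply (F4) with $2ex=e^{-2-2L_j/n}$ and sum over supports. Except with probability $(n/4+1)e^{-n}$, the SS criterion is at least $c\nu(v)^2$ at every admissible $v$. At $u$, it is at most $2e^{4L_k/n}\nu(u)^2$, except with probability $e^{-cn}$. □

**Proof of Lemma 3.** Step 3 estimates the $2s$-sparse vector $v=\beta^{(0)}-\bar\beta$. If $R_0\le E$, apply Lemma 1 with $u=v$.

Otherwise, let $\xi=\tilde\beta-\beta^{(1)}$ and $f=\tilde\beta-\beta^{(0)}=\xi-\delta$. Let $S\supseteq\operatorname{supp}\beta^{(0)}$ have size $s$, and let $\hat S$ be the set kept in Step 2. On $\hat S$ we have $|v_i|=|f_i|$. Pair each $i\in S\setminus\hat S$ with a distinct $i'\in\hat S\setminus S$. Then
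$$|v_i|\le|f_i|+|\tilde\beta_i|\le|f_i|+|\tilde\beta_{i'}|=|f_i|+|f_{i'}|.$$
So $\#\{i:|v_i|>2t\}\le2\,\#\{i:|f_i|>t\}$ for all $t\ge0$. Consequently,
$$v_{(4j-3)}\le2f_{(2j-1)}\le2(d_j+\xi_{(j)}).$$

Let $k$ be the largest $j\le s$ with $d_j^2>\sigma^2\ell_j/n_0$, or $0$ if there is none. By monotonicity, $H\ge\sigma^2L_k/n_0+\sum_{k<j\le s}d_j^2$. Hence $\sum_{j>4k}v_{(j)}^2\le32(H+E)$ and $\sigma^2L_{4k}/n_0\le4H$. Apply Lemma 1 with $u$ consisting of the $4k$ largest entries of $v$. □

**Proof of Theorem 1.** In all cases $\mathcal R\ge R_1$, so $L_s\le cn_1$. Also $n\ge n_1/3$. By Lemma 3, it suffices to bound $\|\tilde\beta-\beta^{(1)}\|_{[s]}$. Write $\Sigma=\Sigma^{(1)}$. Let $u^k$ be $\beta^{(0)}$ minus the restriction of $\delta$ to its $k$ largest entries. It is $(s+k)$-sparse, and $\|\beta^{(1)}-u^k\|^2=T_k$.

*Cases 1 and 2.* Condition on $\check\beta$. By (F1),
$$\tilde\beta-\beta^{(1)}=(\chi-1)(\beta^{(1)}-\check\beta)+\Sigma^{-1}\xi .$$
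With probability at least $1-C/p$, we have $|\chi-1|\lesssim\sqrt{\ell_1/n}$ and, by (F2),
$$\|\tilde\beta-\beta^{(1)}\|_{[s]}^2\lesssim\nu(\check\beta)^2L_s/n_1.$$
In case 1, take $k$ attaining $\tau_{n_1/24}$. Then $s+k\le n/4$, and Lemma 2 at $u^k$ gives $\nu(\check\beta)^2\lesssim\tau^2_{n_1/24}$. In case 2, Lemma 1 at $u^k$ gives $\nu(\check\beta)^2\lesssim\sigma^2+T_k$.

*Case 3.* If $R_0\le R_1+B^2$, use Lemma 3 with $E=\infty$. Otherwise $B^2\le c\sigma^2$. Let $\bar d_j=d_j\wedge\sigma\lambda$. The vector $\gamma=\bar d/(\sigma\vee\|\bar d\|)$ is feasible in the definition of $B$, so
$$B\le\sigma\quad\Longrightarrow\quad\|\bar d\|^2\le\sigma B.\tag{6}$$
Take $k=\#\{j:d_j>\sigma\lambda\}$, $w=\beta^{(1)}-u^k$ and $\Delta=\check\beta-u^k$. By (6) and $L_k\le k\ell_1$, Lemma 1 applies at $u^k$ with $\rho^2\le3\sigma B+3R_1$. Therefore
$$\|w\|+\|\Delta\|\lesssim\sigma,\qquad\|\Delta\|_*\lesssim B+\sqrt{R_1}.$$
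The entries of $|w|$ are dominated by a permutation of $\bar d$. By norm duality, $w=f+f'$ for fixed vectors with $\lambda\|f\|_1+\|f'\|\le B$.

Next, $\Omega=\Sigma^{-1}$ satisfies (2) with probability at least $1-C/p$. To see this, fix $v$, apply (F1) with zero noise and $\Sigma^{-1}v$ in place of $w$, and apply (F2) with $t=C\sqrt{L_s}$. Both bounds in (2) hold except with probability $Ce^{-4L_s}$. Take a union bound over $1/2$-nets of the unit spheres of the $s$-dimensional coordinate subspaces, which have at most $e^{3L_s}$ points in total. The left sides of (2) are seminorms in $v$, so the bounds extend from the nets with a factor $2$.

Any $\Omega$ satisfying (2) obeys, for all $x$,
$$\|(\Omega\hat\Sigma-\mathbf I)x\|_{[s]}\lesssim\min\Big\{\sqrt{L_s/n}\,\|x\|+\|x\|_*,\ \ \|Xx\|_n+\|x\|\Big\}.$$
The first bound follows by rearrangement from the second part of (2). The second follows by Cauchy–Schwarz from the first part. Now
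$$\tilde\beta-\beta^{(1)}=(\Omega\hat\Sigma-\mathbf I)(f-\Delta)+(\Omega\hat\Sigma-\mathbf I)f'+\Omega X^\top\epsilon/n .$$
Apply the first bound to $f-\Delta$, using $\|f\|_*\le\sqrt3\lambda\|f\|_1$. Apply the second to the fixed vector $f'$, for which $\|Xf'\|_n\lesssim B$ except with probability $e^{-cn}$. Given $X$, every $s$-subvector of the last term has covariance at most $(K'^2\sigma^2/n)\mathbf I$, so the union bound of (F2) applies to it. Together these give $\|\tilde\beta-\beta^{(1)}\|_{[s]}\lesssim B+\sqrt{R_1}$. □

### A.3. Lower Bounds

In this section, $d_j$, $T_k$, $H$, $\tau_m$ and $B$ refer to $\delta^*$, and $I(\cdot\,;\cdot)$ denotes mutual information. Put
$$c_0=20^{-4},\qquad\bar p=\lfloor c_0p\rfloor,\qquad M_j=\lceil(p/j)^{3/4}\rceil\quad(j\le\bar p).$$
Then $\sum_jM_j\le5p^{3/4}\bar p^{1/4}\le p/4$, $M_j\ge16$ and $\log M_j\ge\ell_j/2$. Fix disjoint coordinate blocks $\mathcal A_j,\mathcal B_j$ of size $M_j$, and $\lfloor p/2\rfloor$ further *tail* coordinates.

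Placing one nonzero entry in each block is the design of sparse superposition codes (Joseph & Barron, 2012). The second-moment calculation in Step 3 below is of the kind used by Reeves et al. (2019).

**Proof of Lemma 4.** Write $n=n_1$, and let $X_i$ denote the columns of $X^{(1)}$. Set $N=C_0n$ for a large integer $C_0$, and put $C_*=C_0/c_0$, $m=C_*n$ and $\tau=\tau_m$. If $p<m$, the choice $k=p$ shows $\tau^2\le e\sigma^2$, and $\delta=0$ suffices. So assume $p\ge m$, which gives $N\le\bar p$. Let
$$t^2=\sigma^2+T_{2N},\qquad A=\tau^2/t^2 .$$

*Step 1: the mild differences.* Put $\omega_j=d_{2(j\vee N)}$ for $j\le p/2$. Then $\|\omega\|^2\ge N\|\omega\|_\infty^2$ and $\|\omega\|^2\ge T_{2N}/2$. Let $X_{\rm t}$ collect the tail columns, and set $G=[\sigma\mathbf I_n,\ X_{\rm t}\operatorname{diag}(\omega)]$. Bernstein's inequality on a $1/4$-net of the sphere shows that
$$\mathcal E=\{GG^\top\succeq t^2\mathbf I/4\}$$
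has probability at least $1-2\cdot9^ne^{-cN}\ge3/4$. For the rest of the proof, fix $X_{\rm t}$ in $\mathcal E$.

Let $\zeta,\zeta'$ be independent copies of a vector with independent entries. Its first $n$ entries are $N(0,1/2)$, and the others have density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. Represent $\epsilon^{(1)}$ as $\sigma$ times the first $n$ entries of $\zeta+\zeta'$. Let the tail coordinates of $-\delta$ be the remaining entries multiplied by the $\omega_j$. The $j$-th is at most $d_{2j}$ in absolute value. The noise and the tail together contribute $G(\zeta+\zeta')$.

Let $\psi(\zeta)$ be the score of $\zeta$, and let $P=(GG^\top)^{-1}G$, so that $PP^\top\preceq4\mathbf I/t^2$. If $Z-G\zeta$ is independent of $\zeta$, integration by parts shows that
$$\text{the score of }Z\text{ is }\ \mathbb E[P\psi(\zeta)\mid Z],\qquad\text{so}\qquad\mathcal J(Z)\le Cn/t^2.\tag{7}$$
This proves the lemma if $A\le4$. Assume from now on that $A>4$.

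*Step 2: the larger differences.* Define, backwards from $j=N$,
$$u_N=t^2A^{-5},\qquad u_{j-1}=\min\{u_j+d_{2j-1}^2,\ u_jM_j^{1/(2n)}\},\qquad\alpha_j=\sqrt{u_{j-1}-u_j}.$$
For $j\le N$, choose $\pi_j$ independently and uniformly in $\mathcal B_j$, and set $-\delta_{\pi_j}=\alpha_j\le d_{2j-1}$. Step 1 used only even ranks of $d$, so $\delta_{(j)}\le d_j$ for all $j$. Now
$$Z=\epsilon^{(1)}-X^{(1)}\delta=U+G(\zeta+\zeta'),\qquad U=\sum_j\alpha_jX_{\pi_j}.$$
Let $\mathcal X_j$ be the columns in $\mathcal B_j$, and let $\mathcal X=(\mathcal X_j)_{j\le N}$. Without conditioning on $\mathcal X$, we have $U\sim N(0,(u_0-u_N)\mathbf I)$. We claim that
$$u_0-u_N\ge\tau^2/128.\tag{8}$$

Call $j$ *capped* if the second term attains the minimum. Let $k\in\{0,\dots,N\}$ be the largest index such that at least half of $1,\dots,k$ are capped. In every interval $(k,k']$ with $k'\le N$, more than half of the indices are then uncapped. Since $d$ is nonincreasing, summation by parts gives
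$$u_k\ge u_N+\frac12\sum_{k<j\le N}d_{2j-1}^2\ge u_N+\frac Q4,\qquad Q=\sum_{2k<i\le2N}d_i^2 .$$
Put $F=e^{2L_k/m}$. The capped indices up to $k$ give $u_0\ge e^{L_k/(8n)}u_k\ge F^6u_k$. The definition of $\tau$, evaluated at $2k$, gives $\tau^2\le F(t^2+Q)$.

If $Q\ge t^2$, then $u_0\ge FQ/4\ge\tau^2/8$. If $Q<t^2$, then $F\ge A/2$, and $u_0\ge(A/2)^6u_N=\tau^2/64$. Since $u_N=\tau^2A^{-6}\le\tau^2/4096$, (8) follows.

*Step 3: $U$ reveals little about the design.* Let $g$ be an independent standard Gaussian vector. Apply the chain rule over the independent blocks. In the $j$-th term, additionally reveal $\pi_1,\dots,\pi_{j-1}$, and note that the blocks after $j$ contribute independent Gaussian noise. This gives
$$I(\mathcal X;U+\sqrt{u_N}\,g)\le\sum_{j\le N}I(\mathcal X_j;\alpha_jX_{\pi_j}+\sqrt{u_j}\,g).$$
The $j$-th term is the expected KL divergence of $M_j^{-1}\sum_{i\in\mathcal B_j}N(\alpha_jX_i,u_j\mathbf I)$ from $N(0,u_{j-1}\mathbf I)$. Bound it by the expected $\chi^2$ divergence. In the second moment of the likelihood ratio, the cross terms have expectation $1$ and the diagonal terms have expectation $(u_{j-1}/u_j)^n\le M_j^{1/2}$. Hence
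$$I(\mathcal X;U+\sqrt{u_N}\,g)\le\sum_{j\le N}M_j^{-1/2}\le N(N/p)^{3/8}\le CnA^{-5}.$$
The last inequality uses $A\le e^{L_{2N}/m}=(ep/2N)^{2c_0}$.

Let $Y=U+G\zeta'$. By (F5) and (7), adding $\sqrt{u_N}\,g$ raises $\mathsf h(Y\mid\mathcal X)$ by at most $Cnu_N/t^2=CnA^{-5}$. It does not lower $\mathsf h(Y)$. Together with data processing, this yields
$$I(\mathcal X;\zeta\mid Z)\le I(\mathcal X;\zeta,Z)=I(\mathcal X;Y)\le I(\mathcal X;U+\sqrt{u_N}\,g)+CnA^{-5}\le CnA^{-5}.\tag{9}$$

*Step 4: from mutual information to Fisher information.* By (7), the score of $Z$ given $\mathcal X$ and its unconditional score are
$$S_1=\mathbb E[P\psi(\zeta)\mid Z,\mathcal X],\qquad S_0=\mathbb E[P\psi(\zeta)\mid Z].$$
By (8) and (F5), $\mathbb E\|S_0\|^2\le128n/\tau^2$.

Let $\psi_A$ be $\psi$ clipped entrywise to $[-A,A]$. For the cosine density, $\psi(x)=-2\pi\tan\pi x$, so $|\psi'|=2\pi^2+\psi^2/2$. Moreover, $\psi^2$ times the density is bounded, and $\{|\psi|>A\}$ has length at most $C/A$. Thus $\psi_A$ is $CA^2$-Lipschitz, and the entries of $\psi-\psi_A$ are independent and centered, with variance at most $C/A$. The Gaussian entries satisfy the same bounds. In particular,
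$$\mathbb E\|P(\psi-\psi_A)(\zeta)\|^2\le Cn/(At^2).$$

The law of $\zeta$ given $Z=z$ has density proportional to the prior density times $f_Y(z-G\zeta)$. The unconditional density $f_Y$ is log-concave, because $U$ is Gaussian and $\zeta'$ is log-concave. The prior has potential with Hessian at least $\mathbf I$, so (F6) applies to this conditional law. By (9),
$$\mathbb E\big\|\mathbb E[\psi_A(\zeta)\mid Z,\mathcal X]-\mathbb E[\psi_A(\zeta)\mid Z]\big\|^2\le CA^4\,I(\mathcal X;\zeta\mid Z)\le Cn/A .$$
Combining the last two displays gives $\mathbb E\|S_1-S_0\|^2\le Cn/(At^2)=Cn/\tau^2$. Hence $\mathbb E\|S_1\|^2\le Cn/\tau^2$. □

**Proof of Theorem 2.** Replacing $s$ by $s\wedge\bar p$ changes $H$ and $L_s$ only by constant factors, so assume $s\le\bar p$. Use the prior $\beta^{(0)}=\sum_{j\le s}a_je_{i_j}$, with $a_j\ge0$ and the $i_j$ independent and uniform in $\mathcal A_j$. We first show that
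$$I(i_j;\text{data}\mid i_{-j})\le\frac{\ell_j}8\ \text{ for all }j\quad\Longrightarrow\quad\mathbb P\Big(\|\hat\beta-\beta^{(0)}\|^2\ge\frac{\|a\|^2}8\Big)\ge\frac13.\tag{10}$$
Let $\hat\imath_j$ maximize $\hat\beta$ over $\mathcal A_j$. Fano's inequality gives $\mathbb P(\hat\imath_j\ne i_j)\ge1/2$. The loss is at least $W/2$, where $W=\sum_ja_j^2\mathbf 1\{\hat\imath_j\ne i_j\}$. Since $W\le\|a\|^2$ and $\mathbb EW\ge\|a\|^2/2$, we have $\mathbb P(W\ge\|a\|^2/4)\ge1/3$. This proves (10).

The target sample contributes at most $n_0a_j^2/(2\sigma^2)$ to the information in (10).

*(i) The term $H$.* As in Li et al. (2022), take $\beta^{(1)}=0$, so that $\delta=\beta^{(0)}$. With $a_j^2=d_j^2\wedge\sigma^2\ell_j/(4n_0)$, the prior lies in $\Theta(s,\delta^*)$, and (10) gives the bound $cH$.

*(ii) The second term.* Draw $\delta$ from Lemma 4, independently of $\beta^{(0)}$, and condition on $\mathcal E$. Let $X'$ be the source columns outside the blocks $\mathcal A_j$. Given $i_{-j}$ and the design, the source response is equivalent to $a_jX_{i_j}+Z$. Conditioning reduces entropy, and $X_{i_j}$ is standard Gaussian and independent of $(Z,X')$. So (F5) gives
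$$I(i_j;a_jX_{i_j}+Z\mid X^{(1)})\le\mathsf h(Z+a_jg\mid X')-\mathsf h(Z\mid X')\le Cn_1a_j^2/\tau^2 .$$
The two responses are independent given the designs and all indices, so the information is at most the sum of their contributions. Take $a_j^2=c\ell_j(\sigma^2/n_0\wedge\tau^2/n_1)$. Then (10) gives loss at least $c(R_0\wedge\tau^2L_s/n_1)$ with probability at least $\mathbb P(\mathcal E)/3\ge1/4$.

The larger of the two bounds proves the theorem. □

**Proof of Theorem 3.** By Theorem 2, it remains to obtain the bound $c(R_0\wedge B^2\wedge\sigma^2)$. Again assume $s\le\bar p$. Shrinking $\delta^*$ until $B=\sigma$ if necessary, assume $0<B\le\sigma$. Then $\|\bar d\|\le\sigma$ by (6). We couple the contrast to the covariance, following the idea of Cai & Guo (2017).

Let $\gamma$ be a nonnegative, nonincreasing maximizer in the definition of $B$, and put $\epsilon_0=1/50$. By monotonicity, $\sum_{j\le\bar p}\gamma_j\bar d_j\ge cB$. Scale $\gamma$ down so that $\rho=\epsilon_0^2\sum_{j\le\bar p}\gamma_j\bar d_j$ satisfies
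$$c(B^2\wedge R_0)\le\rho^2\le R_0/4.$$
Use the prior of (10) with $a_j^2=\rho^2\ell_j/\sum_{i\le s}\ell_i$, and let $v=\beta^{(0)}/\rho$, a unit vector. With independent uniform signs $\varepsilon_j$ and uniform positions $\pi_j\in\mathcal B_j$, set
$$\mu=\epsilon_0\sum_{j\le\bar p}\gamma_j\varepsilon_je_{\pi_j},\qquad\delta=\epsilon_0\sum_{j\le\bar p}\bar d_j\varepsilon_je_{\pi_j},\qquad\Sigma^{(1)}=\mathbf I+v\mu^\top+\mu v^\top .$$
These parameters are admissible, and $\langle\mu,\delta\rangle=\rho$. A source observation $(x,y)$ satisfies
$$\operatorname{Cov}(x,y)=\Sigma^{(1)}(\rho v-\delta)=\rho\mu-\delta,\qquad V:=\operatorname{Var}(y)=\sigma^2+\|\delta\|^2-\rho^2\ge\sigma^2,$$
and $V$ is deterministic. Let $\mathbb Q$ be the law of $n_1$ observations with $x\sim N(0,\mathbf I)$ independent of $y\sim N(0,V)$. It does not depend on $\beta^{(0)}$.

Fix $\beta^{(0)}$. The law of one observation differs from that under $\mathbb Q$ only in the cross-covariance between the $\mathcal B$-coordinates of $x$ and the pair $(v^\top x,\,y/\sqrt V)$. This cross-covariance is
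$$\Gamma=\sum_j\varepsilon_je_{\pi_j}r_j^\top,\qquad r_j=\epsilon_0\big(\gamma_j,\ (\rho\gamma_j-\bar d_j)/\sqrt V\big)^\top .$$
Since $\rho\le\sigma$, we have $\|r_j\|\le3\epsilon_0(\lambda\wedge j^{-1/2})$ and $\sum_j\|r_j\|^2\le9\epsilon_0^2$.

For an independent copy $\Gamma'$, let $D=\Gamma^\top\Gamma'=\sum_j\theta_jr_jr_j^\top$. The $\theta_j$ are independent, equal to each of $\pm1$ with probability $1/(2M_j)$, and zero otherwise. A Gaussian integral gives the $\chi^2$ divergence of the source mixture from $\mathbb Q$:
$$\chi^2=\mathbb E\det(\mathbf I_2-D)^{-n_1}-1\le\sum_{i,i'=1}^2\mathbb E\big(e^{8n_1|D_{ii'}|}-1\big)\le\sum_{i,i'=1}^2\sqrt{2\,\mathbb E\cosh(16n_1D_{ii'})-2}.$$
Here we used $\det(\mathbf I_2-D)^{-1}\le e^{4\|D\|}$ for $\|D\|\le1/2$, and $(e^{|x|}-1)^2\le2\cosh2x-2$. By independence and $\cosh x-1\le x^2e^{|x|}$,
$$\log\mathbb E\cosh(16n_1D_{ii'})\le Ce^{144\epsilon_0^2\ell_1}\sum_j\frac{n_1^2}{j^2M_j}\le Cn_1^2\,p^{144\epsilon_0^2-3/4}\le Cp^{-1/40}.$$

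For large $p$, the source mixture is therefore within total variation $1/12$ of $\mathbb Q$, for every value of $\beta^{(0)}$. Under $\mathbb Q$ only the target is informative, and $n_0a_j^2/(2\sigma^2)\le\ell_j/8$. By (10), the loss is at least $\rho^2/8$ with probability at least $1/3-1/12=1/4$. □

**Proof of Corollary 1.** The hypotheses give $\mathcal R\le3R_0\le3c\sigma^2$, $s\ell_1\le2L_s$ and $C_*n_1\le p/2$.

For the upper bounds, use case 2 of Theorem 1 with some $k\le s$. In case 3, use $B\le\sigma s\lambda^2+\sqrt{T_k}$, which gives $B^2\lesssim R_1+T_k$.

For the lower bounds, suppose all $d_j\ge\eta$. Then $\tau^2_{C_*n_1}\ge\sigma^2+p\eta^2/2$, and the choice $\gamma_j=p^{-1/2}$ gives $B\ge\sqrt p\,\eta\wedge\sigma$. Also, a contrast with $s$ equal entries shows $H_q\ge R_0\wedge h^2s^{1-2/q}$.

- For $q\le2$, take $k=s$. Then $T_s\le d_s^{2-q}h^q\le h^2s^{1-2/q}$, so $R_0\wedge T_s\le H_q$.
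- For $q>2$, take $k=0$. Hölder's inequality gives $H_q\asymp R_0\wedge h^2s^{1-2/q}$ and $T_0\le h^2p^{1-2/q}$. The flat contrast with $\eta=hp^{-1/q}$ gives the matching lower bounds.
- For the last row, take $k=r$. Then $T_r\le p\eta^2$ and $\sup H\asymp R_0\wedge(\sigma^2L_r/n_0+s\eta^2)$. The term $s\eta^2$ is absorbed because $s\le pL_s/n_1$. □
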